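# On the Identifiability of Hierarchical Decision Models with Three-Level Attributes

Claude

*Autonomous unpublished manuscript*

### Abstract

Hierarchical Choquet integrals (HCIs) aggregate criteria along a tree, and the decision maker reads this tree as an explanation of the scores. The known identifiability theorem for HCIs assumes continuous attributes and recovers the tree from the surfaces where the score fails to be smooth. Many attributes, however, take only a few values, and such surfaces then cannot be observed. This paper asks how many levels an attribute needs for the hierarchy to remain identifiable. The main result is that two HCIs that agree on $\{0,\tau,1\}^n$, for a single $\tau\in(0,1)$, agree on all of $[0,1]^n$, whatever their trees and fuzzy measures. For strictly monotone models, the intermediate level may also differ arbitrarily between attributes. In both cases the scores determine the marginal utilities and, once redundant nodes are merged, the tree and all fuzzy measures. Three levels are optimal, since a single binary attribute can destroy identifiability.

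## 1 Introduction

A multi-criteria decision model converts each attribute of an alternative into a utility and aggregates these utilities into a score. In a hierarchical Choquet integral (HCI), aggregation follows a tree with a Choquet integral (CI) at each internal node. These nodes are presented to the decision maker (DM) as compound criteria. Such a reading is only justified if no other tree produces the same scores.

Bresson et al. (2021) study this issue for continuous attributes. In practice, attributes are often grades such as *poor, fair, good*. Their own house-buying example includes a yes/no attribute. With few grades there are few alternatives, and different trees may agree on all of them.

**Example 1.** A DM rates job candidates on 1. theory, 2. practice and 3. communication. The first two utilities form a compound criterion, technical skill, given by $h=(a_1+a_2)/2$. The score rewards balanced profiles:

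$$\mathcal A(\mathbf a)=\tfrac13\big(h+a_3+\min(h,a_3)\big).$$

Compare this with the single CI

$$\mathcal A^\flat(\mathbf a)=\tfrac16\big(a_1+a_2+2a_3+\min(a_1,a_3)+\min(a_2,a_3)\big).$$

If communication is graded pass/fail, the two models coincide, even when $a_1$ and $a_2$ vary continuously. A third grade separates them: at $(1,0,\frac12)$ they return $\frac12$ and $\frac5{12}$.

One might expect deeper trees to need more grades, or no fixed grid to suffice. An HCI is piecewise linear, the boundaries of its pieces move with its parameters, and a piece can be arbitrarily thin. We show that three grades are enough, at every depth and for any number of criteria, in each of two situations:

- the utility scales share one intermediate level, and the fuzzy measures are arbitrary;
- the model is strictly monotone, and the intermediate levels are arbitrary.

The marginal utilities need not be known, and no genericity assumption is made. Models that are not strictly monotone and have no shared intermediate level are not covered.

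Section 2 reviews related work and Section 3 defines the models. Section 4 identifies the marginal utilities, and Section 5 the tree and the fuzzy measures. All proofs are in Appendix A.

## 2 Related Work

The closest work is that of Bresson et al. (2021), motivated by the learning of HCIs from data (Bresson et al. 2020). They assume continuous, piecewise $C^1$ utilities and reconstruct the tree from the frontiers between smooth regions. We use their model class and, once the top level of the tree is known, their descent from the root to the leaves. The top level itself has to be found by other means.

Decompositions of a CI into several CIs, and the collapse of two-step integrals, were studied by Sugeno, Fujimoto, and Murofushi (1995), Murofushi, Sugeno, and Fujimoto (1997), and Mesiar and Vivona (1999). The two merging operations of Lemma 1 belong to this line of work and are not new. The uniqueness results for nested separable utilities (Gorman 1968) and for a single CI (Timonin 2016) rely on connected or solvable attribute scales.

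A single CI is determined by its scores on binary alternatives, a fact used in elicitation (Labreuche and Grabisch 2003). Ternary alternatives play this role for bi-capacities (Grabisch and Labreuche 2005). In both cases the model is defined by interpolating those scores, whereas an HCI is not. Auriau et al. (2026) identify piecewise linear additive models from finitely many adaptive queries, with the breakpoints given in advance. Zhang and Bölcskei (2026) characterize the equivalence of ReLU networks on the cube and on finite grids. For those networks, equivalence on a grid is strictly weaker.

Our proofs compare an aggregation by rows with an aggregation by columns. This viewpoint is borrowed from the study of commuting integrals (Dubois, Fargier, and Rico 2019). Here the inner functions may all differ, and the equation is only known on three levels.

## 3 Formal Background

### 3.1 Choquet Integral

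A *fuzzy measure* (FM) on a finite set $I$ is a monotone set function $\mu$ with $\mu(\emptyset)=0$ and $\mu(I)=1$. Let $m$ be its Möbius transform, so that $\mu(S)=\sum_{T\subseteq S}m(T)$. The CI of $\mathbf a\in[0,1]^I$ (Choquet 1953) is

$$C_\mu(\mathbf a)=\int_0^1\mu(\{i:a_i>t\})\,dt=\sum_{\emptyset\ne S\subseteq I}m(S)\min_{i\in S}a_i. \tag{1}$$

Writing $1_S$ for the indicator vector of $S$, we have $C_\mu(1_S)=\mu(S)$. The last expression in (1) is a non-decreasing function on $\mathbb R^I$, and

$$C_\mu(c+\lambda\mathbf a)=c+\lambda C_\mu(\mathbf a)\qquad(c\in\mathbb R,\ \lambda\ge0). \tag{2}$$

**Definition 1.** The *marginal contributions* of $i\in I$ are the numbers $\mu(S\cup\{i\})-\mu(S)$ for $S\subseteq I\setminus\{i\}$.

- The element $i$ is *degenerate* if they are all zero.
- It *interacts* if they are not all equal. Equivalently, $i$ belongs to some $S$ with $|S|\ge2$ and $m(S)\neq0$.
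- The FM is *strict* if all marginal contributions of all elements are positive.
- The FM is *Boolean* if it only takes the values 0 and 1.

### 3.2 Hierarchical Models

An HCI consists of a rooted tree with leaves $N=\{1,\dots,n\}$ and, for each internal node $k$, an FM $\mu_k$ on its children, of which there are at least two. Leaf $i$ outputs $a_i$. An internal node outputs the CI of the outputs of its children, and $\mathcal A(\mathbf a)$ is the output of the root. We identify a node with the set of leaves below it. An HCI is non-decreasing and satisfies (2), so it is 1-Lipschitz for the supremum norm.

Let $X=X_1\times\dots\times X_n$, where the $X_i$ are arbitrary sets. A *utilitarian HCI* (UHCI) is a model

$$\mathcal F(\mathbf x)=\mathcal A(u_1(x_1),\dots,u_n(x_n)),$$

where each marginal utility $u_i:X_i\to[0,1]$ attains both 0 and 1. Following Bresson et al. (2021), we assume that no node has a degenerate child, that is, no criterion is useless.

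### 3.3 Reduced Models

Some nodes are invisible even on continuous attributes, because they can be merged into their parent.

**Definition 2.** An HCI or UHCI is *reduced* if every internal node other than the root interacts in its parent's FM and carries a non-Boolean FM.

**Lemma 1.** *Every HCI computes the same function on $[0,1]^n$ as some reduced HCI.*

Definition 2 takes the place of assumptions H1 and H2 of Bresson et al. (2021). These ask that each FM have a connected interaction graph and at least two nonzero Möbius coefficients. They exclude minima but admit maxima, and $\max(\max(a_1,a_2),a_3)=\max(a_1,a_2,a_3)$. Their Theorem 3 therefore needs a correction. If H2 is strengthened to exclude all Boolean FMs, their models are reduced.

## 4 Identifiability of the Marginal Utilities

The utilities can be recovered without knowing the tree, by looking at the context in which an attribute matters most.

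**Lemma 2.** *For each leaf $i$ of an HCI there is $M_i>0$ such that*

$$\mathcal A(s,\mathbf z)-\mathcal A(t,\mathbf z)\le M_i\,(s-t)$$

*for all values $s\ge t$ of coordinate $i$ and all values $\mathbf z$ of the other coordinates. For some binary $\mathbf z$, equality holds for all $s\ge t$.*

**Theorem 1.** *Let $\mathcal F$ be a UHCI, and put $d_i(x_i)=\max_{y_i,\mathbf z}[\mathcal F(x_i,\mathbf z)-\mathcal F(y_i,\mathbf z)]$. Then $u_i=d_i/\max d_i$. In particular, two UHCIs that are equal on $X$ have the same marginal utilities.*

## 5 Full Identifiability

### 5.1 Assumptions

We need only one of the following two assumptions.

**Assumption A1:** Some $\tau\in(0,1)$ belongs to the range of every $u_i$.

**Assumption A2:** Every $u_i$ takes some value $\tau_i\in(0,1)$, and all FMs are strict.

A1 holds when the criteria share a neutral grade, and also when the utilities are continuous on intervals. It allows vetoes, medians and fully redundant criteria. A2 requires no relation between the scales. It says that each criterion has at least three levels, and that improving a criterion always improves the score.

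Write $\Gamma=\prod_i\{0,\tau_i,1\}$, with all $\tau_i=\tau$ under A1. By Theorem 1, it remains to compare two HCIs that agree on $\Gamma$.

### 5.2 Rows and Columns

A *decomposition* of $F:\Gamma\to[0,1]$ is an expression $F=C_\mu((H_B)_{B\in\mathcal R})$, where $\mathcal R$ is a partition of $N$ and $\mu$ is an FM on $\mathcal R$. Each $H_B$ is a non-decreasing function of the coordinates in $B$, with $H_B(\mathbf 0)=0$ and $H_B(\mathbf 1)=1$. The children of the root of an HCI give a decomposition.

Suppose that $F$ has two decompositions,

$$F=C_\mu\big((H_B)_{B\in\mathcal R}\big)=C_{\mu'}\big((K_D)_{D\in\mathcal C}\big), \tag{3}$$

with Möbius transforms $m$ and $m'$. We call the blocks of $\mathcal R$ *rows*, the blocks of $\mathcal C$ *columns*, and their non-empty intersections *cells*. A row is *split* if it meets at least two columns. For a set $W$ of blocks, $1_W$ denotes the indicator of their union.

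**Example 2.** Let $G(s,t)=(s+t+\min(s,t))/3$. The reduced HCIs

$$G(G(a_1,a_2),G(a_3,a_4))\quad\text{and}\quad G(G(a_1,a_3),G(a_2,a_4))$$

have rows $\{1,2\},\{3,4\}$ and columns $\{1,3\},\{2,4\}$. On binary vectors, both return $0,\frac19,\frac13,\frac59,1$ according to the number of ones. At $(\frac12,\frac12,1,0)$ they return $\frac7{18}$ and $\frac13$.

The task is to show that a third level always exposes a split row. Under A1, we call a function $f$ on a grid $\{0,\tau,1\}^S$ *regular* if, for all $T\subseteq S$,

$$f(\tau1_T)=\tau f(1_T),\qquad f\big(\tau+(1-\tau)1_T\big)=\tau+(1-\tau)f(1_T).$$

HCIs are regular by (2).

**Lemma 3.** *Suppose that (3) holds on $\{0,\tau,1\}^n$ and that all $H_B$ and $K_D$ are regular. If row $B$ interacts in $\mu$, then $H_B(1_W)\in\{0,1\}$ for every set $W$ of columns.*

Thus an interacting row can only combine its cells in a Boolean way. A second application of Lemma 3, inside the row, shows that a reduced model cannot do this.

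**Lemma 4.** *If (3) comes from the roots of two reduced HCIs that agree on $\{0,\tau,1\}^n$, then no row is split.*

Under A2 the grid need not contain any constant vector besides $\mathbf 0$ and $\mathbf 1$, so regularity is unavailable. We use an extremal choice of the row instead.

**Lemma 5.** *Suppose that (3) holds on $\Gamma$ and that $F$ is strictly increasing in every coordinate. Then no row that interacts in $\mu$ is split.*

### 5.3 Main Result

**Theorem 2.** *Let $\mathcal F$ and $\mathcal F'$ be reduced UHCIs that are equal on $X$. If $\mathcal F$ satisfies A1 or A2, then the two models have the same tree, the same fuzzy measures and the same marginal utilities.*

Neither assumption is imposed on the competing model $\mathcal F'$. For continuous attributes, Theorem 2 contains the corrected form of Theorem 3 of Bresson et al. (2021), without smoothness or connected interaction graphs. Its consequence for aggregation functions does not require reduced models.

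**Corollary 1.** *Two HCIs that agree on $\{0,\tau,1\}^n$, for some $\tau\in(0,1)$, agree on $[0,1]^n$. If one of them has strict FMs, the same holds for every grid $\prod_i\{0,\tau_i,1\}$ with all $\tau_i\in(0,1)$.*

A single list of $3^n$ alternatives, fixed in advance, therefore distinguishes all HCIs. It also does so approximately.

**Corollary 2.** *For all $n$, $\tau\in(0,1)$ and $\varepsilon>0$, there is $\delta>0$ such that any two HCIs within $\delta$ of each other on $\{0,\tau,1\}^n$ are within $\varepsilon$ of each other on $[0,1]^n$.*

### 5.4 Limits of the Result

*Two levels are not enough.* Every HCI agrees on $\{0,1\}^n$ with the CI whose FM is $S\mapsto\mathcal A(1_S)$. Moreover, both models of Example 1 are reduced and strict. Hence Theorem 2 fails if even one attribute is allowed to be binary.

*One intermediate grade at a time is not enough.* Let $h=(a_1+a_2)/2$ and $g=(a_3+a_4)/2$. The HCI $G(h,g)$ is affine on every edge of the cube. It therefore agrees on all edges with the CI having the same values at the vertices. At $(\frac12,\frac12,1,0)$, the two return $\frac12$ and $\frac5{12}$.

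*Scores cannot be replaced by a ranking.* On a finite $X$, choose a positive weighted sum that separates all distinct utility vectors. Every tree computes this sum with suitable additive FMs. A small perturbation of these FMs gives a reduced strict model with the same ranking.

*The tree structure is needed.* If CIs may share inputs, as in the max-min representations of Ovchinnikov (2002), no finite test set exists for $n\ge3$. Let $\bar a$ be the mean of $\mathbf a$. For $0<s<t<1$, put

$$\ell_1=a_2-(1-s)a_1-sa_3,\qquad \ell_2=(1-t)a_1+ta_3-a_2.$$

For small $\varepsilon>0$, the function $\max(\bar a,\min(\bar a+\varepsilon\ell_1,\bar a+\varepsilon\ell_2))$ is a network of CIs. It differs from $\bar a$ exactly where $a_3>a_1$ and $(a_2-a_1)/(a_3-a_1)\in(s,t)$. The interval $(s,t)$ can be chosen so that this region avoids any given finite set.

## 6 Conclusion and Perspectives

The hierarchy of a Choquet model can be identified without continuous attributes. Three levels per attribute suffice when one intermediate level is shared or when the model is strictly monotone, and two levels do not. For a DM who wants to interpret the tree, this is a reason to replace yes/no judgments with three-point scales.

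Two questions remain. We do not know whether Theorem 2 holds for three-level attributes when A1 and A2 both fail. Also, Corollary 2 comes from compactness and gives no rate. An explicit rate would be a step towards sample bounds for learning the tree from noisy scores.

## A Proofs

### A.1 Reduction and Marginal Utilities

**Proof of Lemma 2:** By (1), the slope of a CI in one argument never exceeds the largest marginal contribution of that argument. If this contribution is attained at $S$, the bound is attained throughout $[0,1]$ when the other arguments equal $1_S$.

Let $M_i$ be the product of these largest contributions along the path from $i$ to the root. It is positive by non-degeneracy, and it bounds the slope of $\mathcal A$ in $a_i$. The subtrees hanging off the path are disjoint. Each outputs 0 or 1 when all its leaves are set to that value, so all the bounds can be attained together. ∎

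**Proof of Theorem 1:** Each $u_j$ attains 0 and 1, so Lemma 2 and monotonicity give $d_i=M_iu_i$. Hence $\max d_i=M_i$. ∎

**Proof of Lemma 1:** Let $k$ be a node violating Definition 2. View the output of its parent as a function of the children and the siblings of $k$. This function is non-decreasing and idempotent.

If $k$ does not interact, the Möbius form in (1) writes this function as a linear combination of minima of its arguments, so it is a CI. If $\mu_k$ is Boolean, then for $t\in[0,1)$ we have $C_{\mu_k}(\mathbf a)>t$ exactly when $\mu_k(\{i:a_i>t\})=1$. Substituting this in the parent's integral again gives a CI.

In both cases $k$ can be merged into its parent. No degenerate child appears, since $\mathcal A$ is unchanged and depends on every leaf by Lemma 2. Each merge removes a node, so the process ends. ∎

### A.2 A Shared Intermediate Level

The following formula is used here and in Section A.3. Let row $B$ interact. Let $E$ be inclusion-minimal among the sets of rows with $B\in E$, $|E|\ge2$ and $m(E)\ne0$. At points that vanish outside the rows of $E$, (1) gives

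$$F=\alpha H_B+\gamma\min(H_B,\eta)+\varphi. \tag{4}$$

Here $\alpha=\mu(\{B\})$, $\gamma=m(E)\ne0$ and $\eta=\min_{R\in E\setminus\{B\}}H_R$, and $\varphi$ does not depend on the coordinates in $B$.

**Proof of Lemma 3:** Choose $E$ as above. Let $Z$ be the union of its rows, and put $k_D=K_D(1_Z)$.

*Step 1: if $m'(V)\ne0$, then the numbers $k_D$, $D\in V$, are all equal, or one of them is zero.*

Let $z\in\{0,1\}^{\mathcal C}$. Define points $x^z$ and $y^z$, both zero outside $Z$, by giving them the values $\tau+(1-\tau)z_D$ and $z_D$, respectively, on $Z\cap D$. For $R\in E$, regularity gives $H_R(x^z)=\tau+(1-\tau)H_R(y^z)$. The other rows output 0. The row decomposition therefore yields

$$F(x^z)=\tau F(1_Z)+(1-\tau)F(y^z).$$

By regularity of the columns, $K_D(x^z)=k_D(\tau+(1-\tau)z_D)$. Also $K_D(y^z)=k_Dz_D$. Hence $\sum_Vm'(V)b_V(z)=0$ for all $z$, where

$$b_V(z)=\min_{D\in V}k_D\big(\tau+(1-\tau)z_D\big)-\tau\min_{D\in V}k_D-(1-\tau)\min_{D\in V}k_Dz_D .$$

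Let $\underline k$ and $\overline k$ be the least and greatest $k_D$ for $D\in V$. Call $V$ *uneven* if $0<\underline k<\overline k$. If $V$ is not uneven, then $b_V\equiv0$.

Suppose that $V$ is uneven, and expand $b_V$ as a multilinear polynomial in $(z_D)_{D\in V}$. Its first term equals

$$\int_0^\infty\prod_{D\in V}\mathbb I\big[k_D(\tau+(1-\tau)z_D)>t\big]\,dt .$$

The factor indexed by $D$ equals 1 for $t<\tau k_D$, equals $z_D$ for $\tau k_D\le t<k_D$, and equals 0 for $t\ge k_D$. The last minimum in $b_V$ is $\underline k\prod_{D\in V}z_D$. So the coefficient of $\prod_{D\in V}z_D$ in $b_V$ is

$$\max(\underline k-\tau\overline k,\,0)-(1-\tau)\underline k<0 .$$

If there were uneven sets with $m'(V)\neq0$, we could take an inclusion-maximal one. Its monomial would occur in no other term of $\sum_Vm'(V)b_V$, so this sum would not vanish identically. This proves Step 1.

*Step 2: a four-point identity.* Fix a set $W$ of columns, and let $P$ be the part of $B$ lying in these columns. Start from $w=\tau1_Z$. Obtain $w^+$ by raising $P$ to 1, obtain $w^-$ by lowering $B\setminus P$ to 0, and obtain $w^\pm$ by doing both. No column is both raised and lowered, and $K_D(w)=\tau k_D$. Hence

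$$K_D(w^+)=\max(K_D(w^\pm),\tau k_D),\qquad K_D(w^-)=\min(K_D(w^\pm),\tau k_D).$$

Let $m'(V)\ne0$. If some $k_D$ with $D\in V$ is zero, then $\min_{D\in V}K_D$ vanishes at all four points. Otherwise, by Step 1, these $k_D$ have a common value $k$. Write $p=\min_{D\in V}K_D(w^\pm)$. The values of this minimum at $w^+$ and $w^-$ are $\max(p,\tau k)$ and $\min(p,\tau k)$, whose sum is $p+\tau k$. Summing over $V$ gives

$$F(w^\pm)+F(w)=F(w^+)+F(w^-). \tag{5}$$

Put $h=H_B(1_W)$. At $w^\pm,w,w^+,w^-$, the function $H_B$ takes the values $h$, $\tau$, $\tau+(1-\tau)h$ and $\tau h$. At all four points, $\eta=\tau$ and $\varphi$ has the same value. Substituting (4) in (5) leaves

$$\gamma\big(\min(h,\tau)-\tau h\big)=0 .$$

Since $\gamma\ne0$ and $0<\tau<1$, we get $h\in\{0,1\}$. ∎

**Proof of Lemma 4:** Suppose that $B$ is split. It is then an internal node, so it interacts and $\mu_B$ is not Boolean. Let $\mathcal C_B$ be the set of columns meeting $B$.

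*Step 1: the cells give a decomposition of $H_B$.* Each column is a leaf or interacts in $\mu'$. By Lemma 3 with rows and columns exchanged,

$$K_D(1_S)\in\{0,1\}\quad\text{for every column }D\text{ and every set }S\text{ of rows}. \tag{6}$$

Choose $S\subseteq\mathcal R\setminus\{B\}$ with $\sigma=\mu(S\cup\{B\})-\mu(S)>0$. Extend each $x\in\{0,\tau,1\}^B$ to a point $\hat x$ equal to $1_S$ outside $B$, and put $g_D(x)=K_D(\hat x)$. Then

$$\mu(S)+\sigma H_B(x)=F(\hat x)=C_{\mu'}\big((g_D(x))_{D\in\mathcal C}\big). \tag{7}$$

For $D\notin\mathcal C_B$, (6) shows that $g_D$ is the constant 0 or 1. For $D\in\mathcal C_B$, the function $g_D$ depends only on the cell $B\cap D$. It is not constant, because $H_B$ depends on each of its leaves on the grid (Lemma 2). So (6) gives $g_D(\mathbf 0)=0$ and $g_D(\mathbf 1)=1$.

By (7) and (1), $H_B$ is a constant plus a linear combination of minima of the $g_D$, $D\in\mathcal C_B$. Evaluating at $\mathbf 0$ shows that the constant is zero. Thus

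$$H_B=C_\lambda\big((g_D)_{D\in\mathcal C_B}\big),\qquad\lambda(V)=H_B(1_V). \tag{8}$$

The FM $\lambda$ is Boolean by Lemma 3, and it has no degenerate element by Lemma 2. Every $D\in\mathcal C_B$ interacts in $\lambda$. Otherwise all marginal contributions of $D$ would equal 1, making the other elements of $\mathcal C_B$ degenerate.

*Step 2: each $g_D$, $D\in\mathcal C_B$, is regular.* Since $K_D$ is 1-Lipschitz, the equalities $g_D(\mathbf 0)=0$ and $g_D(\mathbf 1)=1$ force $g_D(\tau\mathbf 1)=\tau$.

Choose $V\subseteq\mathcal C_B\setminus\{D\}$ with $\lambda(V)=0$ and $\lambda(V\cup\{D\})=1$. For $T\subseteq B\cap D$, let $T'$ be the union of $T$ and the cells of $B$ in the columns of $V$. Let $s<t$ in $\{0,\tau,1\}$. At the point $s+(t-s)1_{T'}$, the cells indexed by $V$ output $t$, the cell $B\cap D$ outputs a value in $[s,t]$, and the other cells output $s$. By (1) and (8),

$$H_B\big(s+(t-s)1_{T'}\big)=g_D\big(s+(t-s)1_T\big).$$

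So $g_D$ inherits regularity from $H_B$.

*Step 3: Lemma 3 inside $B$.* The function $H_B$ now has two decompositions with regular inner functions: (8), and the one given by the children of $B$. Apply Lemma 3 with the cells as rows and the children as columns. For every set $W$ of children, all $g_D(1_W)$ lie in $\{0,1\}$. Since $\lambda$ is Boolean, $\mu_B(W)=H_B(1_W)\in\{0,1\}$. Hence $\mu_B$ is Boolean, a contradiction. ∎

### A.3 Arbitrary Intermediate Levels

**Proof of Lemma 5:** As $F$ is strictly increasing, so are all $H_B$ and $K_D$ in their own coordinates. Both FMs are strict, since their values are values of $F$ at indicators. We say that a point is *intermediate* on a set if it equals $\tau_i$ at each $i$ in that set.

For a row $R$, put $s(R)=\max_{D\in\mathcal C}H_R(1_D)$. Then $s(R)<1$ exactly when $R$ is split.

Suppose that some split row interacts. Let $E$ be inclusion-minimal among the sets of rows that contain a split row and satisfy $|E|\ge2$ and $m(E)\ne0$. Let $B\in E$ minimize $s$. Then $B$ is split, and (4) applies with $\alpha>0$. Write $H=H_B$, and let $\mathcal C_B$ be the set of columns meeting $B$.

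For each $R\in E\setminus\{B\}$, choose a cell $Q_R\subseteq R$ attaining $s(R)$. Let $Y$ be the union of these cells. We consider points $(x,y)$ that equal $x$ on $B$, $y$ on $Y$, and zero elsewhere. By (4),

$$\Delta(x,y):=F(x,y)-F(x,\mathbf 0)-F(\mathbf 0,y)=\gamma\min(H(x),\eta(y)). \tag{9}$$

Here $\eta(y)>0$ exactly when $y$ has a nonzero coordinate in every $Q_R$. By the choice of $B$,

$$H(1_D)\le\eta(\mathbf 1)\quad\text{for every column }D. \tag{10}$$

*Step 1: the position of $Y$.* Let $D\in\mathcal C_B$ with $Y\not\subseteq D$. We claim that the cells $Q_R$ lie in pairwise distinct columns, all different from $D$.

Take $x=1_{B\cap D}$, and let $\mathcal D$ be the set of columns other than $D$ that meet $Y$. In the column expansion of $\Delta(x,y)$, only the sets $V\cup\{D\}$ with $V\subseteq\mathcal D$ contribute. If $m'(V\cup\{D\})=0$ for all non-empty such $V$, then $\Delta(x,1_Y)=\Delta(x,1_{Y\cap D})$. But by (9), the first number is nonzero and the second is zero.

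We can therefore choose a minimal non-empty $V\subseteq\mathcal D$ with $m'(V\cup\{D\})\ne0$. Pick one cell $Q_R$ in each column of $V$, and let $y$ be the indicator of their union. Then

$$\Delta(x,y)=m'(V\cup\{D\})\min_{D'\in V\cup\{D\}}K_{D'}(x,y)\ne0 .$$

By (9), every $Q_R$ has been picked, which proves the claim.

Consequently, if a column $D$ meets both $B$ and $Y$, then $Y\subseteq D$. Applying the claim to another column of $\mathcal C_B$ then shows that $Y$ is a single cell. This leaves the two cases treated in Steps 2 and 3.

*Step 2: no column meets both $B$ and $Y$.* Let $W$ be the set of columns meeting $Y$. For $S\subseteq W$, let $y_S$ be $y$ with its coordinates outside the columns of $S$ set to zero. Consider

$$\sum_{S\subseteq W}(-1)^{|W\setminus S|}\Delta(x,y_S).$$

By (9), only $S=W$ contributes. In the column expansion, Möbius inversion retains only the sets $V\cup W$ with $\emptyset\ne V\subseteq\mathcal C_B$. Take $y$ intermediate for $j=0$ and $y=\mathbf 1$ for $j=1$. We obtain

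$$\min(H(x),\eta_j)=\sum_{\emptyset\ne V\subseteq\mathcal C_B}w_V\min\Big(\min_{D\in V}K_D(x),\ \kappa_j\Big). \tag{11}$$

Here $w_V=m'(V\cup W)/\gamma$, and $\eta_j,\kappa_j$ are the values of $\eta(y)$ and $\min_{D\in W}K_D(y)$. Thus $0<\eta_0<\eta_1\le1$ and $0<\kappa_0<\kappa_1$. Setting $y=\mathbf 0$ in (3) also gives

$$H(x)=\sum_{\emptyset\ne V\subseteq\mathcal C_B}v_V\min_{D\in V}K_D(x),\qquad v_V=m'(V)/\alpha. \tag{12}$$

Dropping braces in subscripts, strictness of $\mu'$ gives $v_D>0$ and $v_{DD'}>-v_{D'}$.

Let $x$ be supported on a single cell $B\cap D$. By (10), (11) and (12),

$$v_DK_D(x)=w_D\min(K_D(x),\kappa_1).$$

The left side increases when $x$ passes from intermediate to 1 on this cell. So $0<K_D(x)<\kappa_1$ at the intermediate point, and hence $w_D=v_D$ for all $D\in\mathcal C_B$.

Put $k_D=K_D(1_B)$. At $x=\mathbf 1$, the left side of (11) depends on $j$, so some $D\in\mathcal C_B$ has $k_D>\kappa_0$. Fix such a $D$. At $x=1_{B\cap D}$, the right side of (11) increases with $j$, so $H(1_D)>\eta_0$.

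Take another $D'\in\mathcal C_B$. For $j=0$, the left side of (11) equals $\eta_0$ at both $1_{B\cap D}$ and $1_{B\cap(D\cup D')}$. Subtracting the two equations gives $(w_{D'}+w_{DD'})\min(k_{D'},\kappa_0)=0$. Therefore $w_{DD'}=-v_{D'}<v_{DD'}$.

Since $w_D=v_D$ and $w_{D'}=v_{D'}$, the single-cell identity also gives $k_D,k_{D'}\le\kappa_1$. Let $x$ be supported on these two cells and nonzero on each. Then (11) and (12) give

$$\min(H(x),\eta_1)=v_DK_D(x)+v_{D'}\max\big(K_{D'}(x)-K_D(x),\,0\big)<H(x).$$

The middle expression must therefore equal $\eta_1$. Take $x$ intermediate on $B\cap D$, so that $v_DK_D(x)<H(1_D)\le\eta_1$. The maximum is then positive, and the equation determines $K_{D'}(x)$. So $K_{D'}(x)$ is the same whether $x$ is intermediate or 1 on $B\cap D'$, a contradiction.

*Step 3: $E=\{B,R\}$ and $Y=R\cap D$ with $D\in\mathcal C_B$.* Take another $D'\in\mathcal C_B$, and consider points supported on the three cells $B\cap D'$, $B\cap D$ and $R\cap D$.

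For such a point, let $p,q,r$ be the values of $F$ when only the first, second or third cell is kept and the rest is set to zero. Likewise, let $F_B,F_R,F_{D'},F_D$ be its values when only one row or column is kept. Then (3) reads

$$F_B+F_R+\epsilon\min(aF_B,bF_R)=F_{D'}+F_D+\epsilon'\min(cF_{D'},dF_D). \tag{13}$$

Here $\epsilon,\epsilon'$ are the signs of $\gamma$ and $\gamma'=m'(\{D,D'\})$, and

$$a=\frac{|\gamma|}{\mu(\{B\})},\quad b=\frac{|\gamma|}{\mu(\{R\})},\quad c=\frac{|\gamma'|}{\mu'(\{D'\})},\quad d=\frac{|\gamma'|}{\mu'(\{D\})}.$$

Let $0<p_0<p_1$ and $0<r_0<r_1$ be the values of $p$ and $r$ when the corresponding cell is intermediate or 1. Setting the second cell to zero in (13) shows that $\gamma'\ne0$, that $\epsilon'=\epsilon$, and that

$$\min(ap_i,br_j)=\min(cp_i,dr_j)\qquad(i,j\in\{0,1\}). \tag{14}$$

Strictness of the FMs gives $1+\epsilon a>0$ and $1+\epsilon d>0$.

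Now make the second cell intermediate, and take $r=r_1$ and $p\in\{p_0,p_1\}$. By (10), $aq<br_1$. The column and row decompositions give, respectively,

$$F_B=p+q+\epsilon\min(cp,dq),\qquad F_D=q+r_1+\epsilon aq.$$

Since $F_R=r_1$ and $F_{D'}=p$, equation (13) becomes

$$\min(aF_B,br_1)-aq=\min(cp,dF_D)-\min(cp,dq).$$

The left side is positive, because $F_B>q$ and $br_1>aq$. This forces $cp>dq$. With $e=\epsilon adq$, we obtain

$$\min(ap+e,\ br_1-aq)=\min(cp-dq,\ dr_1+e)\qquad(p\in\{p_0,p_1\}), \tag{15}$$

where $e+aq>0$ and $e+dq>0$. There are two cases.

- Suppose that $ap+e\le br_1-aq$ for one of the two values of $p$. Then $ap<br_1$. By (15), $cp-dq\ge ap+e$, so $cp>ap$. Equation (14) now forces $dr_1=ap$, and hence $d<b$. But then $\min(ap,br_0)>dr_0\ge\min(cp,dr_0)$, contradicting (14).
- Otherwise, the left side of (15) equals $br_1-aq$ for both values of $p$. The right side is then the same at $p_0$ and $p_1$, so $br_1-aq=dr_1+e\le cp_0-dq$. Hence $dr_1<br_1$ and $dr_1<cp_0$. Equation (14) gives $ap_0=dr_1=ap_1$, a contradiction. ∎

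### A.4 Proof of the Main Result

**Proof of Theorem 2 and Corollary 1:** We prove the following statement by induction on $n$.

(∗) *Two reduced HCIs that agree on $\Gamma$ are identical, provided that all $\tau_i$ are equal or that their common restriction $F$ is strictly increasing.*

For $n=1$, both are a single leaf. For $n\ge2$, their roots give (3). A split row would be an internal node other than the root, so it would interact. By Lemma 4 or Lemma 5, no row is split. By symmetry, no column meets two rows. Hence $\mathcal R=\mathcal C$, and $\mu(S)=F(1_S)=\mu'(S)$ for every set $S$ of rows.

For a row $B$, choose $S$ with $\sigma=\mu(S\cup\{B\})-\mu(S)>0$. When the coordinates outside $B$ equal $1_S$, we have

$$\mu(S)+\sigma H_B=F=\mu(S)+\sigma K_B.$$

So $H_B=K_B$ on the grid. The two subtrees are reduced and inherit the hypothesis of (∗), so they are identical by induction. This proves (∗).

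For Theorem 2, the utilities coincide by Theorem 1, so the two HCIs agree on $\Gamma$. Under A2, their common restriction is strictly increasing by (1). Thus (∗) applies under either assumption. For Corollary 1, first reduce both HCIs by Lemma 1, and then apply (∗). ∎

**Proof of Corollary 2:** The first statement of Corollary 1 remains true if degenerate children are allowed. To see this, delete these children with their subtrees, and contract the nodes left with one child. By Lemma 2, the remaining leaves are exactly those on which the function depends on the grid. They are therefore the same in both models, and Corollary 1 applies.

With degenerate children allowed, the HCIs on $N$ form a compact set of functions for the supremum norm. Indeed, there are finitely many trees, and each function depends continuously on FMs ranging over polytopes. Restriction to the grid is continuous and injective on this set, so its inverse is uniformly continuous. ∎
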